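# Universality of Model Selection for Learning with Mirror-Stratifiable Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fadili, Garrigos, Malick and Peyré proved that regularized least squares eventually selects a model lying between the true model and a larger one given by a dual certificate. This holds for every schedule $\lambda_n=n^{-a}$ with $0<a<1/2$. We determine what can happen between the two bounds. For semi-algebraic regularizers and strata, and data with fourth moments, the limit law of the selected model is a step function of $a$ with rational breakpoints. In the polyhedral case it is constant. For the group Lasso and the nuclear norm, *every* such step function with values in the laws on the intermediate models occurs, with an invertible covariance and a noise that vanishes on part of the input space. Allowing also a singular covariance, we construct one distribution in dimension $O(m)$ for which the group Lasso support almost surely ends up spelling the first $m$ binary digits of $2a$, whenever $2^{m+1}a$ is not an integer. In that setting it is NP-hard to decide whether some schedule is model consistent. A variant of the constructions has singular Gaussian features and independent Gaussian noise. For the group Lasso, some degeneracy of the features or of the noise is necessary.

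## 1 Introduction

**Regularized empirical risk minimization.** Let $(x,y)\in\mathbb R^p\times\mathbb R$ have law $\rho$, and put $C=\mathbb E[xx^\top]$ and $u=\mathbb E[yx]$. Given a proper, lower semicontinuous, convex regularizer $R$, the target $w_0$ is the solution, assumed unique, of
$$\min\{R(w): Cw=u\}.\tag{P$_0$}$$
It is estimated from the first $n$ terms of an i.i.d. sequence of law $\rho$ by solving
$$\min_w\ \lambda R(w)+\frac1{2n}\sum_{i=1}^n(\langle x_i,w\rangle-y_i)^2.\tag{P$_{\lambda,n}$}$$
The estimator is *model consistent* if it eventually has the same structure as $w_0$, such as the same support or rank.

**Tracking the model between its two bounds.** Classical consistency theorems require an irrepresentable condition. Fadili et al. (2019) dispense with it, at the price of locating the selected model only within an interval, which we call the *sandwich*. The sandwich does not depend on how fast $\lambda_n$ decreases, within the range that they allow. One might therefore hope that a finer certificate would single out the selected model, or at least its limit law.

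For polyhedral regularizers, we show that there is indeed a single limit law. For the group Lasso and the nuclear norm, the selected model can follow any prescribed finite itinerary through the sandwich as the exponent of $\lambda_n$ varies. Thus, under the hypotheses of that theorem, no model of the sandwich can be discarded, even for one fixed distribution. With a matching converse, this describes all possible limit laws away from finitely many exponents.

**Paper organization.** Section 2 fixes the terminology. Section 3 states the results and compares them with earlier work. Section 4 gives the constructions, which rest on two propositions, and Section 5 works out two small instances. The supplementary material proves the propositions and the converse results.

## 2 Low-complexity models and their profiles

**Strata and the sandwich.** A mirror-stratifiable regularizer (Fadili et al., 2018) comes with a finite partition of $\operatorname{dom}\partial R$ into *strata*, or models. Our constructions use two such regularizers.

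- The *group Lasso* is $R(w)=\sum_g\|w_g\|$, where the groups $g$ partition the coordinates. Its models are the supports $\operatorname{supp}(w)=\{g:w_g\ne0\}$. We have $\eta\in\partial R(w)$ if and only if $\|\eta_g\|\le1$ for all $g$ and $\eta_g=w_g/\|w_g\|$ on the support.
- The *nuclear norm* $\|\cdot\|_*$ has the ranks as its models.

The dual certificate is
$$\eta_0=\operatorname{argmin}\{\langle C^\dagger\eta,\eta\rangle:\eta\in\partial R(w_0)\cap\operatorname{Im}C\}.$$
A *schedule* is a positive sequence $\lambda_n\to0$. It is *admissible* if $\lambda_n\sqrt{n/\log\log n}\to\infty$. It has *exponent* $a\in(0,1/2)$ if $\lambda_n=n^{-a+o(1)}$, and is then admissible.

Assume that
$$\mathbb E\|x\|^4+\mathbb E|y|^4<\infty\quad\text{and}\quad w_0\text{ is the unique solution of (P}_0).\tag{H}$$
For the group Lasso, Theorem 1 of Fadili et al. (2019) says that along an admissible schedule, almost surely for large $n$, the solutions $\widehat w_n$ satisfy
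$$\operatorname{supp}(w_0)\subset\operatorname{supp}(\widehat w_n)\subset\{g:\|\eta_{0,g}\|=1\}.\tag{1}$$
For the nuclear norm, the rank lies between $\operatorname{rank}(w_0)$ and the number of singular values of $\eta_0$ equal to $1$.

We call *excess groups* those in the right-hand side of (1) but not in the left-hand side. The estimator *selects* a set $T$ of excess groups if every solution has support $\operatorname{supp}(w_0)\cup T$. We write $[m]=\{1,\dots,m\}$.

**Profiles.** Let $\widehat M_{\lambda,n}$ be the stratum containing all solutions of (P$_{\lambda,n}$). Set $\widehat M_{\lambda,n}=\bot$ if there is no solution or if the solutions meet several strata.

**Definition 1.** The *profile* of $(R,\rho)$ is the map $a\mapsto\pi_a$, where $\pi_a$ is the limit law of $\widehat M_{n^{-a},n}$. A map on $(0,1/2)$ is a *rational step function* if there are rationals $0=a_0<\dots<a_N=1/2$ such that it is constant on each *phase* $(a_{k-1},a_k)$. Its values at the breakpoints $a_k$ are disregarded.

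## 3 Main results

All the distributions that we construct satisfy (H) and $\mathbb E[y\mid x]=\langle w_0,x\rangle$.

### 3.1 Every rational step function is a profile

**Theorem 1.** *Let $m\ge1$, and let $a\mapsto\pi_a$ be a rational step function with values in the probability measures on the subsets of $[m]$. There is a group Lasso problem with groups of size at most $2$, finitely supported $\rho$, invertible $C$ and excess groups $1,\dots,m$, such that for every schedule whose exponent $a$ lies in a phase:*

1. *each $T\subset[m]$ is selected with probability tending to $\pi_a(T)$;*
2. *if $\pi_a(T)=1$, then almost surely $T$ is selected for all large $n$.*

*The same holds for the nuclear norm, with a sandwich of $m+1$ consecutive ranks and measures on these ranks.*

In particular, up to endpoints, the set of exponents giving model consistency can be any finite union of intervals with rational endpoints.

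If $C$ may be singular, a problem of small dimension can run through its whole sandwich.

**Theorem 2.** *For every $m\ge1$ there is a group Lasso problem with $p\le37m$, groups of size at most $3$, finitely supported $\rho$, singular $C$ and excess groups $1,\dots,m$, with the following property. For every schedule of exponent $a$ with $2^{m+1}a\notin\mathbb Z$, almost surely for large $n$, the estimator selects*
$$\{j\in[m]:\text{the $j$-th binary digit of $2a$ is }1\}.$$

Each of the $2^m$ models allowed by (1) is therefore the almost sure limit for an interval of exponents.

The next result shows that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time refinement of the certificate characterizes when model consistency is attainable under (H). This is so even if the sandwich contains only two models.

**Theorem 3.** *Consider group Lasso problems satisfying (H), with groups of size at most $3$, one excess group and possibly singular $C$. The input consists of $w_0$, $\eta_0$ and a finitely supported $\rho$ with rational atoms and weights. It is NP-hard to distinguish between the following cases.*

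- *For an open interval of exponents $a$, the schedule $n^{-a}$ almost surely gives the model of $w_0$ for all large $n$.*
- *Every schedule almost surely gives the other model of the sandwich for all large $n$.*

*The same holds for the nuclear norm with a sandwich of two ranks.*

In these three theorems the noise vanishes on part of the input space. A similar phenomenon occurs in the Gaussian linear model.

**Theorem 4.** *The group Lasso statements of Theorems 1 and 2 hold with $x$ centered Gaussian and $y=\langle w_0,x\rangle+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $x$, after the following changes. The matrix $C$ is singular and the groups have size at most $3$. There are $2m$ excess groups $1^\pm,\dots,m^\pm$, and a set $T\subset[m]$ stands for $\{j^+:j\in T\}\cup\{j^-:j\notin T\}$. In Theorem 2, $p\le38m$.*

**Remark 1 (stochastic algorithms).** In all the almost sure statements above, the proofs show that for large $n$ the dual vector $\widehat\eta_n$ of (P$_{\lambda_n,n}$) is saturated exactly on the selected model. Fix such an $n$. If $z^k$ converges to a solution and some $v^k\in\partial R(z^k)$ converges to $\widehat\eta_n$, then $z^k$ eventually has that model, by continuity of block norms or singular values. Fadili et al. (2019, Proposition 3) establish this convergence for their class of stochastic proximal-gradient methods, which includes SAGA. The sandwich for the iterates, their Theorem 2, is thus sharp in the same sense.

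### 3.2 No other profile occurs

**Theorem 5.** *Suppose that $R$ and its strata are semi-algebraic, and that $\rho$ has finite fourth moments.*

1. *The law $\pi_a$ exists for every $a\in(0,1/2)$, and the profile is a rational step function.*
2. *For the group Lasso on $\mathbb R^p$, and for the nuclear norm on matrices with $p$ entries, $2^{O(p)}$ phases suffice, uniformly in $\rho$.*
3. *If $R$ is polyhedral and its strata are finite unions of relatively open polyhedra, then $\widehat M_{\lambda_n,n}$ has the same limit law for all admissible schedules.*

When $C$ is invertible, the solution is unique for large $n$. Combining (1) with Theorems 1, 2 and 5 gives a complete description.

**Corollary 1.** *The profiles of group Lasso problems with finite fourth moments, invertible $C$ and $m\ge1$ excess groups are exactly the rational step functions with values in the laws on subsets of $[m]$. The analogous statement holds for the nuclear norm. If $C$ may be singular, the largest number of phases needed by a group Lasso profile in dimension at most $p$ is $2^{\Theta(p)}$.*

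Our examples have either a degenerate noise or a singular covariance. One of the two is needed.

**Theorem 6.** *For the group Lasso, assume (H), and assume that $C$ and $\Gamma=\mathbb E[(y-\langle w_0,x\rangle)^2xx^\top]$ are both invertible. Then the supports charged by $\pi_a$ form an interval for inclusion, and this interval is nondecreasing in $a$. Almost surely, it is the set of supports that occur infinitely often along $\lambda_n=n^{-a}$.*

### 3.3 Relation to previous results

Under the irrepresentable condition, model consistency is known for the Lasso (Zhao and Yu, 2006), the group Lasso and the nuclear norm (Bach, 2008a,b), and partly smooth regularizers (Vaiter et al., 2018). For the Lasso with a fixed design of full rank, Bach (2009) treats $n^{-1/2}\ll\lambda_n\ll1$ as a single regime and identifies the limiting signs away from degenerate cases. Theorem 5(3) shows that this is a single regime for all polyhedral regularizers and all random designs with fourth moments. Hejný et al. (2024) obtain limit laws of patterns at the different scale $\lambda_n\asymp n^{-1/2}$.

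The closest earlier result is the refined condition of Bach (2008a). When the irrepresentable inequality of the group Lasso is an equality, he gives a second-order condition that ensures consistency if $\lambda_nn^{1/4}\to\infty$, and he notes that higher orders could be used. The problems of Theorem 1 belong to this equality case. His assumptions imply those of Theorem 6, whereas Fadili et al. (2019) require neither $C$ nor $\Gamma$ to be invertible. Our results show how much changes in that generality.

Mairal and Yu (2012) construct exponentially long Lasso paths for a fixed sample. Theorem 2 concerns a different phenomenon: its transitions persist as $n\to\infty$, which Theorem 5(3) rules out for the Lasso.

Several ingredients come from elsewhere. Conic constraints were used to evaluate arithmetic circuits by Tarasov and Vyalyi (2008). Iterating a tent map is a familiar way to create exponentially many pieces (Telgarsky, 2016), and Hrubeš and Yehudayoff (2021) study the related question of small circuits with large Newton polygons. Theorem 5 combines quantifier elimination with the classical Newton polygon argument.

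## 4 Proofs of the constructions

On each group of the true support, the dual vector lies exactly on a sphere. We use these quadratic equations to compute functions of $\lambda_n$ and of the sampling error. The excess groups then report the signs of the results.

**Networks.** We define a matrix $A\in\mathbb R^{p\times r}$ by listing the groups of $A\theta$ as tuples of linear forms in $\theta\in\mathbb R^r$. Start with one coordinate $\theta_*$ and the singleton group $(\theta_*)$, called the *anchor*. The other coordinates have type $q$, $s$ or $z$. A *signal* is a linear form in the $q$-coordinates already created. We add components of two kinds, each with its own new coordinates.

- A *wire* of length $c\ge1$ with input $\ell$ has coordinates $q_1,s_1,\dots,q_c,s_c$ and groups
$$(\theta_*-q_h/2,\ t_h),\qquad t_h=\ell+s_1+\dots+s_h,\qquad 1\le h\le c.$$
Its output is the signal $q_c$.
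- A *multiplier* with inputs $\ell,\ell'$ has coordinates $q,q'$ and groups
$$\Big(\theta_*-\frac q2,\ \frac{q'}2,\ \frac{\ell+\ell'}2\Big),\qquad\Big(\theta_*-\frac{q'}2,\ \frac q2,\ \frac{\ell-\ell'}2\Big).$$
Its output is the signal $q-q'$.

Every network begins with four wires of length one, the *sources*. The first has input $\theta_*$ and output $\Lambda$. The other three have input $0$ and outputs $V_1,V_2,V_3$, and their $s$-coordinates are called *noisy*. Put $V=V_1+V_2+V_3$. All later inputs are signals. The groups defined so far form the *core*.

Finally, choose signals $P_1,\dots,P_m$ and add coordinates $z_1,\dots,z_m$. We complete the network, and define a random pair $(\phi,\varepsilon)\in\mathbb R^r\times\mathbb R$, in one of two ways.

- *Discrete version.* Add singleton groups $j=(\theta_*+z_j+P_j)$. Draw a coordinate $I$ uniformly and put $\phi=\sqrt r\,e_I$. Let $\varepsilon=\pm\sqrt r$ with a fair sign if $I$ is noisy, and $\varepsilon=0$ otherwise.
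- *Gaussian version.* Here the sources must be the only wires. Add singleton groups $j^\pm=(2\theta_*+z_j\pm P_j)$, and let $(\phi,\varepsilon)$ be standard Gaussian.

In both versions, let $w_0$ equal $(1,0,\dots,0)$ on each core group and $0$ elsewhere, and set
$$x=A\phi,\qquad y=\langle w_0,x\rangle+\varepsilon.$$
The coordinates of $\theta$ can be recovered one after another from $A\theta$, so $A$ is injective. Moreover $C=AA^\top$ and $u=Cw_0$. Hence $C$ is invertible exactly when $A$ is square, that is, for discrete networks without multipliers.

**Proposition 1.** *Every network satisfies (H), and its excess groups are the groups outside the core.*

Write $\widehat C_n,\widehat u_n$ for the empirical versions of $C,u$, and put
$$H_n=\Big(\frac1n\sum_i\phi_i\phi_i^\top\Big)^{-1},\qquad\zeta_n=\frac1n\sum_i\varepsilon_i\phi_i.$$
Almost surely $H_n$ exists for large $n$. Let $\nu_n\in\mathbb R^3$ consist of the noisy coordinates of $\zeta_n$. All solutions $w$ share the dual vector $\widehat\eta_n=(\widehat u_n-\widehat C_nw)/\lambda_n$, which equals $A\theta_n$ for a unique $\theta_n$. The optimality conditions read
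$$A^\top(w-w_0)=H_n(\zeta_n-\lambda_n\theta_n),\qquad A\theta_n\in\partial R(w).\tag{2}$$
From now on, signals are evaluated at $\theta_n$.

**Proposition 2.** *On an event of probability one, the following holds for every schedule in the discrete version, and for every schedule with an exponent in the Gaussian version.*

1. *$\Lambda\sim\lambda_n^2$, $V_i=\nu_{n,i}^2+o(\|\nu_n\|^2)$ and $V=n^{-1+o(1)}$. For large $n$, each $V_i$ is nonnegative.*
2. *For large $n$, every multiplier outputs exactly $\ell\ell'$.*
3. *A wire of length $c$ that is not a source outputs $(1+o(1))\lambda_n^{2c}\ell^2$.*
4. *For large $n$, the discrete version selects $\{j:P_j>0\}$. If no $P_j$ vanishes, the Gaussian version selects $\{j^+:P_j>0\}\cup\{j^-:P_j<0\}$, and in both versions $\|\widehat\eta_{n,g}\|<1$ outside the support.*

Lemma 2 of the supplementary material transfers every discrete network to the nuclear norm. It therefore suffices to treat the group Lasso.

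**Proof of Theorem 1.** We build a discrete network using only wires. Let $\pi^k$ be the prescribed law on $(a_{k-1},a_k)$.

*Step 1: one dominant monomial per phase.* Let $Q$ be the product of the numerators of $2a_1,\dots,2a_{N-1}$. By the pigeonhole principle, there are powers of two $2^m\le D_1<\dots<D_N$ that are all congruent modulo $Q$. Define
$$c_N=D_N,\qquad c_k=c_{k+1}+\frac{D_{k+1}-D_k}{2a_k}.$$
These are integers, and $c_k\ge D_k$. By Proposition 2,
$$\lambda_n^{2c_k}V^{D_k}=n^{-E_k(a)+o(1)},\qquad E_k(a)=D_k+2ac_k.$$
Since $E_{k+1}(a)-E_k(a)=(D_{k+1}-D_k)(1-a/a_k)$, the number $E_k(a)$ is strictly the smallest when $a\in(a_{k-1},a_k)$.

*Step 2: prescribing the law.* Put $\tau_n=V_1/V\in[0,1]$. The vector $\sqrt n\,\nu_n$ converges in law to an isotropic Gaussian vector $G$. So $\tau_n$ converges in law to $\tau=G_1^2/\|G\|^2$, which has no atoms.

For each $k$, partition $[0,1]$ into intervals $I_{k,T}$, one for each $T$ charged by $\pi^k$, with $\mathbb P(\tau\in I_{k,T})=\pi^k(T)$. For each $j$, choose a polynomial $f_{jk}$ that is positive inside $I_{k,T}$ if $j\in T$, and negative there otherwise. One linear factor per sign change suffices, so its degree is less than $2^m$. If $\pi^k$ is a point mass, take $f_{jk}=\pm1$. By the Vandermonde determinant, there are real numbers $\beta_{ijk}$ with
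$$f_{jk}(t)=\sum_{i=0}^{D_k}\beta_{ijk}(1+it)^{D_k}.$$

*Step 3: the network.* Let $D=2^d\ge2$ and $c\ge D$. Feed a signal $\ell$ through $d-1$ successive wires of length one, and then through a wire of length $c-D+2$. By Proposition 2(3), the output is $(1+o(1))\lambda_n^{2c}\ell^D$.

Let $Y_{ik}$ be this output for $\ell=V+iV_1$, $D=D_k$ and $c=c_k$. Set $P_j=\sum_{i,k}\beta_{ijk}Y_{ik}$. For $a\in(a_{k-1},a_k)$, Step 1 gives almost surely
$$P_j=\lambda_n^{2c_k}V^{D_k}\big(f_{jk}(\tau_n)+o(1)\big),\qquad j\in[m].\tag{3}$$
Almost surely no $f_{jk}(\tau)$ vanishes. Hence $\{j:P_j>0\}$ converges in law to $\{j:f_{jk}(\tau)>0\}$, whose law is $\pi^k$. If $\pi^k$ is a point mass, the signs in (3) are almost surely eventually constant. Proposition 2(4) concludes the proof. ∎

**Proof of Theorem 2.** Use multipliers to form $X_1=V$, $Y_1=\Lambda^2$, $P_1=X_1-Y_1$ and, for $j<m$,
$$X_{j+1}=V(X_j+Y_j)^4,\qquad Y_{j+1}=(X_jY_j)^2,\qquad P_{j+1}=P_j(X_{j+1}-Y_{j+1}).\tag{4}$$
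This takes $6m-5$ multipliers, so $p=9+6(6m-5)+m\le37m$.

For large $n$, all $X_j$ and $Y_j$ are positive. Since $(X+Y)^2/(XY)=X/Y+2+Y/X$, induction gives
$$X_j/Y_j=n^{\gamma_j+o(1)},\qquad\gamma_1=4a-1,\qquad\gamma_{j+1}=2|\gamma_j|-1.$$
Let $\sigma_j=1$ if the $j$-th binary digit of $2a$ is $1$, and $\sigma_j=-1$ otherwise. Put $\sigma_0=1$. We claim that
$$\gamma_j=\sigma_{j-1}\sum_{i\ge1}2^{-i}\sigma_{j-1+i},\qquad j\le m.$$
For $j=1$ this is the binary expansion of $2a$. Since $2^{m+1}a\notin\mathbb Z$, the sum is nonzero and has the sign $\sigma_j$ of its first term. Therefore $2|\gamma_j|-1=\sigma_j\sum_{i\ge1}2^{-i}\sigma_{j+i}$, which proves the claim by induction.

It follows that $X_j-Y_j$ eventually has sign $\sigma_{j-1}\sigma_j$. Thus $P_j$ eventually has sign $\sigma_j$, and Proposition 2(4) applies. ∎

**Proof of Theorem 3.** We reduce from 3-SAT. Given a formula in $m$ variables, build the signals $X_j,Y_j$ of (4). Give the $j$-th variable the value $X_j/Y_j$, and give its negation the value $Y_j/X_j$. For a clause $K$, let $b_K$ be the sum of the values of its three literals. Adding two fractions takes three multiplications. So linearly many further multipliers produce signals $B,B'$ with
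$$B/B'=\sum_K4/b_K.$$
Both are positive for large $n$, along every schedule. Complete the discrete network with the single signal $P_1=B-B'$.

Suppose that the formula is unsatisfiable. For each large $n$, declare the $j$-th variable true if $X_j>Y_j$. Some clause is then false, and its three literals have values at most $1$. Thus $B/B'\ge4/3$, and the excess group is selected.

Suppose now that a satisfying assignment exists. Choose the first $m$ digits of $2a$ so that $\sigma_{j-1}\sigma_j=1$ exactly for its true variables. For $a$ in the resulting open interval, the value of every true literal tends to infinity. Then $B/B'\to0$, and the excess group is eventually not selected.

Finally, divide $(x,y)$ by $\sqrt r$. This makes the atoms rational, leaves $w_0$ and $\eta_0$ unchanged, and amounts to replacing $\lambda_n$ by $r\lambda_n$. The instance can be written down in polynomial time. ∎

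**Proof of Theorem 4.** The signals (4) use only multipliers, so the proof of Theorem 2 applies to the Gaussian version, which has $m$ more features. For Theorem 1, use multipliers to form
$$P_j=\sum_k\Lambda^{c_k}V^{D_k}f_{jk}(V_1/V).$$
This is a polynomial in $\Lambda,V,V_1$ without constant term. It satisfies (3), and the rest of the proof is unchanged. ∎

## 5 Illustrations for group-sparse regularization

**Less regularization can remove a spurious variable.** Feed $\Lambda$ into a wire of length one, whose output is $Y\sim\lambda_n^6$, and take $P_1=Y-V$. The discrete version has $p=12$ and invertible $C$. Almost surely, the excess variable is eventually selected if $a<1/6$, and eventually discarded if $a>1/6$.

**Consistency can be confined to a window.** Take $P_1=(V-\Lambda^2)(V-\Lambda^3)$. This uses three multipliers, and the discrete version has $p=28$. It is almost surely model consistent for $1/6<a<1/4$. For $a<1/6$ and for $a>1/4$, it eventually selects the wrong model.

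## 6 Conclusion

Under the hypotheses of Fadili et al. (2019), the sandwich cannot be narrowed in general for the group Lasso or the nuclear norm. Inside it, the only constraint on the limit law is that it be a rational step function of the exponent. Stronger conclusions need further assumptions, such as polyhedrality or the invertibility of both $C$ and $\Gamma$. Our examples are worst-case and asymptotic: we make no claim about generic distributions, or about the sample size at which the limits become visible.

## A Supplementary material

### A.1 Technical lemmas

Besides the classical limit theorems, we use two published results.

**Rate of escape** (Kesten, 1978). If $S_n$ is a random walk in $\mathbb R^3$ whose step distribution is not supported in a plane, then $n^{-\beta}\|S_n\|\to\infty$ almost surely for every $\beta<1/2$.

**Quantifier elimination** (Basu et al., 2006, Theorem 14.16). Every first-order formula over the reals is equivalent to a Boolean combination of polynomial sign conditions. If the formula has one block of $k$ existential quantifiers and polynomials of degree at most $d\ge2$, the resulting polynomials can be taken of degree $d^{O(k)}$.

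**Lemma 1.** *In every network, almost surely,*
$$\|H_n-\mathrm{Id}\|+\|\zeta_n\|\le n^{-1/2+o(1)},\qquad\|\nu_n\|=n^{-1/2+o(1)}.$$
*In the discrete version, $H_n$ is diagonal and $\zeta_n$ vanishes outside the noisy coordinates.*

*Proof.* We have $\mathbb E[\phi\phi^\top]=\mathrm{Id}$ and $\mathbb E[\varepsilon\phi]=0$, so the law of the iterated logarithm gives the upper bounds. The steps of the random walk $n\nu_n$ have covariance $r\,\mathrm{Id}_3$ or $\mathrm{Id}_3$, so the rate of escape gives the lower bound. The last assertion follows from the definition. ∎

The lower bound is the reason for using three noisy coordinates.

**Lemma 2.** *Consider a discrete network with $K$ groups, $m$ of them outside the core. It yields a nuclear norm problem on $\mathbb R^{p\times K}$ that satisfies (H), has finitely supported law, and has the sandwich of ranks $K-m,\dots,K$. Its covariance is invertible if that of the network is. Proposition 2 holds for it, every solution having rank $K-m+\#\{j:P_j>0\}$ for large $n$.*

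*Proof.* Let $\iota w$ be the matrix whose column $g$ contains $w_g$ in the rows of group $g$, and zeros elsewhere. Its singular values are the numbers $\|w_g\|$. Hence $\|\iota w\|_*=R(w)$ and $\|\iota\eta\|_{\rm op}=\max_g\|\eta_g\|$. By duality, $\|W\|_*\ge R(\iota^*W)$ for every $W$.

Add non-noisy coordinates $\theta'$, one for each matrix entry not used by $\iota$, and put $A'(\theta,\theta')=\iota A\theta+\theta'$. Use the discrete law on this enlarged set of coordinates, with target $W_0=\iota w_0$. The map $A'$ is injective, and it is square if $A$ is.

The constraint of (P$_0$) forces the added entries to vanish, so $W_0$ is its unique solution by Proposition 1. The objective defining the certificate equals $\|\theta\|^2+\|\theta'\|^2$. Moreover, $\iota^*$ maps $\partial\|\cdot\|_*(W_0)$ into $\partial R(w_0)$, and $\iota$ maps the latter set into the former. The certificate is therefore $\iota\eta_0$, which has $K$ singular values equal to $1$.

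Once every coordinate has been drawn, the empirical loss is a function of $\iota^*W$ plus a positive definite quadratic form in the added entries. Every solution thus has the form $\iota w$, where $w$ satisfies (2) with $H_n,\zeta_n$ restricted to the original coordinates. The dual matrix is $\iota A\theta_n$. These restrictions satisfy Lemma 1, which is all that the proof of Proposition 2 uses about the sample. The limit law of $\sqrt n\,\nu_n$ is still an isotropic Gaussian. ∎

### A.2 Proof of Proposition 1

The moment condition is clear. Define $\bar\theta$ as follows: $\bar\theta_*=1$; the $s$-coordinate of the first source is $-1$; $\bar z_j=0$ in the discrete version and $\bar z_j=-1$ in the Gaussian version; all other coordinates vanish. Then $A\bar\theta$ equals $e_1=(1,0,\dots,0)$ on every group.

**Uniqueness.** The constraint of (P$_0$) is $A^\top(w-w_0)=0$. For feasible $w$,
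$$R(w)\ge\langle A\bar\theta,w\rangle=\langle A\bar\theta,w_0\rangle=R(w_0).$$
Equality requires $w_g=\mu_ge_1$ with $\mu_g\ge0$ for all $g$. In that case, the $z$-components of the constraint give $\mu_g=0$ outside the core. Each $q$-coordinate occurs in the first entry of exactly one core group, so the $q$-components give $\mu_g=1$ on all core groups except the anchor. The $\theta_*$-component then gives $\mu_g=1$ on the anchor. Thus $w=w_0$.

**The certificate.** We have $\operatorname{Im}C=\operatorname{Im}A$ and $\langle C^\dagger A\theta,A\theta\rangle=\|\theta\|^2$. If $A\theta\in\partial R(w_0)$, then $A\theta=e_1$ on each core group. So $\theta$ agrees with $\bar\theta$ except possibly in the $z$-coordinates. The remaining groups impose $z_j\le\bar z_j\le0$. The norm is therefore minimal at $\bar\theta$, and $\eta_0=A\bar\theta$ has norm one on every group. ∎

### A.3 Proof of Proposition 2

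Work on the event of Lemma 1. Choose a solution $w$ for each $n$, and drop the index $n$. Since the choice is arbitrary, a property that holds eventually for every choice holds eventually for all solutions at once.

**Convergence of the core.** The blocks of $A\theta$ have norm at most one and $A$ is injective, so $\theta$ is bounded. By (2), $A^\top(w-w_0)\to0$, and
$$R(w)=\langle A\theta,w\rangle=\langle A\theta,w_0\rangle+o(1)\le R(w_0)+o(1).$$
Thus $w$ is bounded and its cluster points solve (P$_0$). By Proposition 1, $w\to w_0$.

For large $n$, every core group therefore satisfies
$$w_g=\mu_g(A\theta)_g,\qquad\|(A\theta)_g\|=1,\qquad\mu_g\to1,\qquad(A\theta)_g\to e_1.$$
In particular $\theta_*=1$, all signals tend to zero, and every coordinate other than the $z_j$ tends to its value in $\bar\theta$.

**Multipliers.** The two unit-norm equations are
$$4q=q^2+q'^2+(\ell+\ell')^2,\qquad4q'=q^2+q'^2+(\ell-\ell')^2.$$
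Subtracting gives $q-q'=\ell\ell'$, which is assertion 2.

**Wires.** The unit-norm equation is $q_h(1-q_h/4)=t_h^2$, so
$$q_h=(1+o(1))\,t_h^2.\tag{5}$$
The coordinate $s_h$ occurs only in the entries $t_h,\dots,t_c$ of its own wire. The $s_h$-component of (2) is thus
$$\sum_{k=h}^c\mu_kt_k=\big(H(\zeta-\lambda\theta)\big)_{s_h}.\tag{6}$$

**The discrete version.** Take a wire without noisy coordinates. Put $t_0=\ell$, and let $H_h\to1$ be the diagonal entry of $H$ at $s_h$. The right-hand side of (6) is $\lambda H_h(t_{h-1}-t_h)$.

We show by backward induction that the left-hand side equals $\kappa_ht_h$ with $\kappa_h\to1$. For $h=c$, take $\kappa_c=\mu_c$. If the claim holds at $h$, then
$$t_h=\frac{\lambda H_h}{\kappa_h+\lambda H_h}\,t_{h-1}=(1+o(1))\lambda t_{h-1}.$$
For $h>1$, it then holds at $h-1$ with $\kappa_{h-1}=\mu_{h-1}+O(\lambda)$. Hence $t_c=(1+o(1))\lambda^c\ell$. By (5), this proves assertion 3 and also $\Lambda\sim\lambda^2$.

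For the $i$-th noisy source, (6) reads $\mu s=H_{ss}(\nu_i-\lambda s)$. So $V_i=(1+o(1))\nu_i^2$, and Lemma 1 completes assertion 1.

The $z_j$-component of (2) is $w_j=-\lambda H_{z_jz_j}z_j$. Therefore
$$\widehat\eta_j=1+P_j-\frac{w_j}{\lambda H_{z_jz_j}}\in\partial|\cdot|(w_j).$$
Once $|P_j|<1$, the only solution is $w_j=\lambda H_{z_jz_j}\max(P_j,0)$, with $\widehat\eta_j=1+\min(P_j,0)$. This proves assertion 4.

**The Gaussian version.** Here $\lambda=n^{-a+o(1)}$ with $0<a<1/2$. Lemma 1 gives $\|\zeta\|=o(\lambda)$ and
$$H(\zeta-\lambda\theta)=\zeta-\lambda\theta+O\big(n^{-1/2-a+o(1)}\big)=\zeta-\lambda\theta+o(\|\nu\|).$$
For the first source $s\to-1$, so (6) gives $t_1\sim\lambda$. For the $i$-th noisy source, it gives $(\mu+\lambda)s=\nu_i+o(\|\nu\|)$. Assertion 1 follows from (5).

The dual entries of $j^\pm$ are $2+z_j\pm P_j\le1$, so $z_j\le-1$. The $z_j$-component of (2) gives, for large $n$,
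$$w_{j^+}+w_{j^-}=-\lambda z_j+o(\lambda)>0.$$
One of these weights is positive, so the larger dual entry equals $1$. The smaller one equals $1-2|P_j|$, which lies in $(-1,1)$ when $0<|P_j|<1$. Its weight is then zero, and the other weight is positive. This proves assertion 4. ∎

### A.4 Proof of Theorem 5

Let $E$ be the range of the covariance operator of $(xx^\top,yx)$. Almost surely,
$$Z_n=\sqrt n\,\big((\widehat C_n,\widehat u_n)-(C,u)\big)\in E.$$
It converges in law to a Gaussian vector $Z$ that is nondegenerate on $E$. A nonzero polynomial on $E$ is therefore almost surely nonzero at $Z$.

The statement "the stratum $M$ contains a solution" is a first-order formula in $(\lambda,\widehat C_n,\widehat u_n)$, and these statements determine $\widehat M_{\lambda,n}$. By quantifier elimination, $\widehat M_{\lambda,n}$ is a fixed function of the signs of $f(\lambda,Z_n/\sqrt n)$, for finitely many polynomials $f$ on $\mathbb R\times E$. We discard those that vanish identically.

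**Assertion 1.** Write $f(\lambda,z)=\sum_{i,k}\lambda^if_{ik}(z)$, with $f_{ik}$ homogeneous of degree $k$. Let $e(a)$ be the minimum of $ai+k/2$ over the nonzero terms. Let $f^a$ be the sum of the $f_{ik}$ that attain it. Since $a>0$, these terms have distinct degrees $k$, so $f^a\ne0$. Jointly for all $f$,
$$n^{e(a)}f(n^{-a},Z_n/\sqrt n)\longrightarrow f^a(Z)\quad\text{in law}.$$
The limits are almost surely nonzero, so the signs converge jointly in law. Thus $\pi_a$ exists, and it depends on $a$ only through the polynomials $f^a$. These can change only at the finitely many rationals
$$a=\frac{k'-k}{2(i-i')}.\tag{7}$$

**Assertion 2.** For the group Lasso, a solution with support $S$ exists if and only if there are $w,\eta,\mu$ such that
$$\widehat u_n-\widehat C_nw=\lambda\eta,\qquad w_g=\mu_g\eta_g,\qquad\|\eta_g\|^2\le1,$$
with $\mu_g>0$ and $\|\eta_g\|^2=1$ on $S$, and $\mu_g=0$ outside $S$. For the nuclear norm, quantify also over a common thin singular value decomposition of $w$ and $\eta$, and impose the same conditions on the singular values.

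In both cases there are $O(p)$ existential variables and the degrees are at most $3$. So the polynomials $f$ can be taken of degree at most $D=2^{O(p)}$. There are at most $D^2$ positive numbers of the form (7).

**Assertion 3.** Refine the strata into finitely many relatively open polyhedra $F$, on each of which $\partial R$ is a fixed polyhedron $\{\eta:B\eta\le b\}$. Then $F$ contains a solution if and only if
$$\exists w\in F:\quad B(\widehat u_n-\widehat C_nw)\le\lambda b.$$
In this linear system, the coefficients of $w$ do not involve $\lambda$, and the constant terms are affine in $\lambda$. Both properties persist under Fourier–Motzkin elimination, performed without division and with a case distinction on the signs of the coefficients. We may therefore take every $f$ of the form $f_0(z)+\lambda f_1(z)$.

Let $k_i$ be the lowest degree occurring in $f_i$, with $k_i=\infty$ if $f_i=0$. Along an admissible schedule, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. If $k_0\le k_1$, then $n^{k_0/2}f(\lambda_n,Z_n/\sqrt n)$ converges in law to $f_{0k_0}(Z)$. Otherwise, $\lambda_n^{-1}n^{k_1/2}f(\lambda_n,Z_n/\sqrt n)$ converges in law to $f_{1k_1}(Z)$. These convergences hold jointly, and the limits are almost surely nonzero and do not depend on the schedule. ∎

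### A.5 Proof of Theorem 6

Put $F_\lambda(v)=v+(C-\mathrm{Id})\operatorname{prox}_{\lambda R}(v)$. For every $h$ there is a unique $w$ with $h-Cw\in\lambda\partial R(w)$. By monotonicity of $\partial R$, it is $\|C^{-1}\|$-Lipschitz in $h$. Hence $F_\lambda$ is a bijection with $F_\lambda^{-1}(h)=w+h-Cw$. Both maps are Lipschitz, uniformly in $\lambda$.

Let $\lambda=n^{-a}$ and $\delta_n=\widehat u_n-u-(\widehat C_n-C)\widehat w_n$. The optimality conditions give $\widehat w_n=\operatorname{prox}_{\lambda R}(F_\lambda^{-1}(u+\delta_n))$. Therefore
$$g\in\operatorname{supp}(\widehat w_n)\iff\|F_\lambda^{-1}(u+\delta_n)_g\|>\lambda.\tag{8}$$
Since $C$ is invertible and $\partial R$ is bounded, $\widehat w_n\to w_0$ almost surely. It follows that $\|\delta_n\|\le n^{-1/2+o(1)}$ almost surely, and that $\sqrt n\,\delta_n\to\mathcal N(0,\Gamma)$ in law.

The function $d_g(\lambda)=\|F_\lambda^{-1}(u)_g\|-\lambda$ is semi-algebraic. By its Puiseux expansion at $0^+$, either $d_g(\lambda)\sim c_g\lambda^{\kappa_g}$ with $c_g\ne0$, or $d_g$ vanishes near $0$, in which case we put $\kappa_g=\infty$. Call $g$ *frozen* if $a\kappa_g<1/2$. By (8), almost surely for large $n$, a frozen group is in the support exactly when $c_g>0$.

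Now prescribe the membership of the other groups arbitrarily. For them $d_g(\lambda)=O(n^{-1/2})$. Move each corresponding block of $F_\lambda^{-1}(u)$ radially to norm $\lambda\pm2n^{-1/2}$, according to the prescription. For large $n$, the open ball of radius $n^{-1/2}$ around the new point produces the prescribed support in (8). Its image under $F_\lambda$ contains a ball of radius $cn^{-1/2}$ centered within $O(n^{-1/2})$ of $u$, where $c>0$ is fixed. Since $\Gamma$ is invertible, the probability that $u+\delta_n$ lies in this ball is bounded away from zero for large $n$.

Thus $\pi_a$ charges exactly the supports that agree with the signs of the $c_g$ on the frozen groups. They form an interval, which is nondecreasing in $a$ because the set of frozen groups is nonincreasing. Almost surely, no other support occurs infinitely often. Each charged support occurs infinitely often with positive probability, by Fatou's lemma. That event is invariant under finite permutations of the sample, so it has probability one by the Hewitt–Savage law. ∎
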